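\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{float}
\usepackage{algorithm}

\newcommand{\myparagraph}[1]{\par\smallskip\par\noindent{\bf{}#1:~}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cM}{{\cal M}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Tight Harmonic-Mean Bound for Makespan Minimization on Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study makespan minimization on $m$ unrelated machines, with processing
times $p_{ij}$. The rounding theorem of Lenstra, Shmoys and Tardos loses an
additive term equal to the largest usable processing time. We prove that the
maximum over the machines can be replaced by the \emph{harmonic mean}. Given a
target $T$, a deterministic polynomial-time algorithm either certifies that the
optimum exceeds $T$, or returns a schedule of makespan at most $T+(1-1/m)H$.
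Here $H$ is the maximum, over the jobs $j$, of the harmonic mean of the $m$
numbers $\min\{p_{ij},T\}$. In particular, the ratio $2$ can be beaten whenever
every job takes at most a fixed fraction $\rho<1$ of the optimum on a fixed
fraction of the machines, however small. The method also sharpens the
feasibility-factor bound of Arad, Mordechai and Shachnai, and extends to jobs
that use several resources.

The bound is tight. For every vector of finite processing times, it equals the
additive integrality gap of an instance whose jobs all have that vector. On
instances with $H\le\rho\cdot\OPT$, the approximation threshold is exactly
$1+\rho$. This holds for $\rho\le 1/2$ unless $P=NP$, and for all $\rho\le1$
under the Almost-Exponential Time Hypothesis. Unless $P=NP$, no power mean
below the harmonic mean gives an additive guarantee, even up to a constant
factor.
\end{abstract}

\section{Introduction}
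\label{sec:intro}

An instance of scheduling on unrelated machines consists of a set $\cJ$ of $n$
jobs, a set $\cM$ of $m$ machines, and the time $p_{ij}$ that job $j$ takes on
machine $i$. Each job must be given to one machine, and the goal is to minimize
the largest machine load, called the makespan. Lenstra, Shmoys and Tardos
\cite{LST90} showed how to round a fractional schedule so that each machine
exceeds its fractional load by at most one job. This gives makespan
$\OPT+p_{max}$, where $p_{max}$ is the largest processing time not exceeding
$\OPT$, and hence a $2$-approximation. Azar, Panigrahi and Vardi \cite{APV26}
recently proved that no smaller constant is achievable under the
Almost-Exponential Time Hypothesis (Almost-ETH). It remains to understand which
property of an instance governs the error.

Arad, Mordechai and Shachnai \cite{AMS14} proposed that the error should be
small when every job has many machines to choose from. They called machine $i$
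legal for job $j$ if $p_{ij}$ is at most the target makespan $T$. If each job is
legal on an $h$ fraction of the machines, and some schedule has makespan $T$ and
mean load $L$, their algorithm achieves makespan $T+L/h$. This improves on $2T$
only for lightly loaded instances, those with $L<hT$. The bound also ignores how
fast the legal machines are. The term $p_{max}$ has the opposite weakness: a
single slow pair determines it, even if the job in question is fast everywhere
else.

We show that one quantity accounts for both the number of alternatives and their
speed. Let $\tau$ be the optimal makespan when jobs may be split among the
machines, and let
\[
\tau_j=\Big(\sum_{i\in\cM}\frac1{p_{ij}}\Big)^{-1}
\]
be the same value for job $j$ alone. Thus, $m\tau_j$ is the harmonic mean of the
processing times of $j$. For every instance, we find in polynomial time a
schedule of makespan at most
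\begin{equation}
\label{eq:graham}
\tau+(m-1)\max_{j\in\cJ}\tau_j .
\end{equation}
On identical machines, (\ref{eq:graham}) is Graham's bound for list scheduling
\cite{G66}. Our result says that it holds, with the same constant, for an
arbitrary matrix of processing times.

\subsection{Prior Work}

Graham's argument gives (\ref{eq:graham}) also on uniformly related machines
(see, e.g., \cite{CS80}). It relies on the total work being the same in all
schedules, which fails on unrelated machines. For that model, Potts \cite{P85}
observed that a basic optimal solution of the linear relaxation splits at most
$m-1$ jobs. Lenstra et al.~\cite{LST90} matched the split jobs to distinct
machines. They also proved that any ratio below $3/2$ is NP-hard. Shmoys and
Tardos \cite{ST93} extended the rounding to assignments with costs, and Shchepin
and Vakhania \cite{SV05} reduced its error to $(1-1/m)p_{max}$. The lower bound
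of $2-\eps$ in \cite{APV26} assumes Almost-ETH, which states that for no
$\delta>0$ can 3-SAT on $N$ variables be solved in time $2^{O(N^{1-\delta})}$.

Better guarantees are known for special matrices. Verschae and Wiese \cite{VW14}
beat the ratio $2$ under restrictions on the set of processing times. For
restricted assignment, where $p_{ij}\in\{p_j,\infty\}$, the optimum can be
estimated within a factor below $2$ \cite{S12,JR17}. On identical machines,
Buchem et al.~\cite{BRVW20} reach an additive error of $\eps p_{max}$.

Closest to our work is the bound $T+L/h$ of \cite{AMS14}; see also Mordechai's
thesis \cite{M15}. Its algorithm rounds as in \cite{ST93}, and then moves one
job from each overloaded machine to a lightly loaded one. In the online setting,
Chen, Penna and Xu \cite{CPX18} use a related parameter, the number of machines
on which a job attains its minimum time.

\subsection{Our Contribution}
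\label{sec:results}

Let $H(T)$ be the maximum, over the jobs $j$, of the harmonic mean of the numbers
$\min\{p_{ij},T\}$. In Section~\ref{sec:general} we prove (\ref{eq:graham}), and
show that a schedule of makespan at most
\[
\OPT+\Big(1-\frac1m\Big)H(\OPT)
\]
can be found in polynomial time. Since $H(\OPT)\le\OPT$, this contains the ratio
$2-1/m$ of \cite{SV05}. It gives a constant ratio below $2$ as soon as every job
takes at most $\rho\cdot\OPT$ on a $\beta$ fraction of the machines, for any
fixed $\rho<1$ and $\beta>0$. No assumption on the mean load is needed. When a
bound $L$ on the mean load is available, we obtain makespan $T+L/\hat h$, where
$\hat h\ge h$ counts each legal machine with weight $T/p_{ij}$ instead of $1$.
In Section~\ref{sec:resources} we extend (\ref{eq:graham}) to jobs that choose
among arbitrary load vectors on $m$ resources.

Section~\ref{sec:tight} shows that the harmonic mean is the right parameter, in
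three senses.
\begin{itemize}
\item For every vector of finite processing times, the optimum equals
(\ref{eq:graham}) on some instance whose jobs all have that vector.
\item On instances with $H(\OPT)\le\rho\cdot\OPT$, the ratio $1+\rho$ is the best
possible constant. This holds for $\rho\le1/2$ unless $P=NP$, and for every
$\rho\le1$ under Almost-ETH. Under the same assumptions and in the same ranges of
$\rho=L/(hT)$, the bound $T+L/h$ cannot be improved as a function of $L/h$.
\item For every fixed profile of machine speeds, an additive error below a
constant times its harmonic mean is NP-hard. The constant does not depend on the
profile.
\end{itemize}
Our bounds take a maximum over the jobs. They do not improve the worst-case
ratio for restricted assignment, where one job may take time $\OPT$ on all of
its machines.

\myparagraph{Techniques} Removing the split jobs of a basic solution and placing
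them greedily loses about twice the harmonic mean. That is too weak even to
recover the theorem of \cite{LST90}. To reach the exact constant, we change the
fractional schedule before rounding it. We fix the final capacity of each
machine, and choose the fractional schedule that maximizes the \emph{product of
the unused capacities}. Our key lemma states that in this schedule every job is
short enough to fit into the unused capacity of each machine that it touches.
The rounding error is therefore absorbed on all machines at once.

The ingredients are classical. The objective is that of Eisenberg and Gale
\cite{EG59}, and the inequality we draw from it is the one that defines
proportional fairness \cite{K97}. Cole and Gkatzelis \cite{CG18} round a market
equilibrium in order to approximate a product objective; here the product only
serves to choose which solution to round. The rounding step is iterated
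relaxation \cite{BF81,KLRTVV87}, with the saving of $1/m$ known from
\cite{SV05}. To our knowledge, the key lemma and the resulting bounds are new.

\section{Preliminaries}
\label{sec:prel}

Throughout, $m\ge2$ and $\kappa=1-1/m$. Each $p_{ij}$ is a positive rational or
$\infty$, with $1/\infty=0$, and every job has a finite time on some machine. In
the algorithms we scale the finite times to integers.

A \emph{fractional assignment} is a vector $x\ge0$ with $\sum_i x_{ij}=1$ for
every job $j$, and with $x_{ij}=0$ if $p_{ij}=\infty$. Its \emph{load} on machine
$i$ is $\ell_i(x)=\sum_j p_{ij}x_{ij}$. A \emph{schedule} is an integral
assignment. We write $\tau=\min_x\max_i\ell_i(x)$, where $x$ ranges over the
fractional assignments, and $\OPT$ for the same minimum over the schedules.

For $0<b\le\infty$, let
\[
H(b)=\max_{j\in\cJ}\ \frac{m}{\sum_{i\in\cM}1/\min\{p_{ij},b\}}.
\]
This function is non-decreasing, $H(b)\le b$, and $H(\infty)=m\max_j\tau_j$.
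Given $T>0$, machine $i$ is \emph{legal} for job $j$ if $p_{ij}\le T$. The
\emph{feasibility factor} of \cite{AMS14} and its weighted version are
\[
h(T)=\min_{j\in\cJ}\frac1m\sum_{i:\,p_{ij}\le T}1
\qquad\text{and}\qquad
\hat h(T)=\min_{j\in\cJ}\frac1m\sum_{i:\,p_{ij}\le T}\frac{T}{p_{ij}}
\ \ge\ h(T).
\]
The linear program $LP(T)$ asks for a fractional assignment that uses only legal
pairs and has all loads at most $T$. The program $LP(T,L)$ adds the constraint
$\sum_i\ell_i(x)\le Lm$.

\section{An Algorithm for General Instances}
\label{sec:general}

The algorithm has two steps. It first selects a fractional assignment in which
long jobs touch only machines with much room left. It then rounds that
assignment. We begin with the second step.

\subsection{Overview of Iterated Rounding}

We state the rounding in a form that also serves Section~\ref{sec:resources}.
Each job has a finite list of \emph{options}, and option $e$ puts load
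$v_{ei}\ge0$ on each machine $i$. A fractional solution $z$ is a probability
distribution on the options of each job, and $\ell_i(z)=\sum_e v_{ei}z_e$. In
ordinary scheduling, option $(i,j)$ puts load $p_{ij}$ on machine $i$ and nothing
on the others. The next lemma combines the arguments of
\cite{KLRTVV87} and \cite{P85,SV05}.

\begin{lemma}
\label{lem:round}
Let $z$ be a fractional solution, and let $q_1,\dots,q_m>0$ satisfy
$\sum_i v_{ei}/q_i\le1$ whenever $z_e>0$. In polynomial time, one can select for
each job an option in the support of $z$, so that the load of every machine $i$
is at most $\ell_i(z)+\kappa q_i$.
\end{lemma}

\begin{proof}
We maintain a set $R$ of active machines and a fractional solution $y$ with
$\ell_i(y)\le\ell_i(z)$ for all $i\in R$. Initially $R=\cM$ and $y=z$. While
$k=|R|\ge1$, consider the linear program that minimizes $\lambda$ over the
fractional solutions $y'$ supported in the support of $y$, subject to
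\[
\ell_i(y')\le\ell_i(z)+\lambda\qquad\text{for all } i\in R .
\]
Replace $y$ by an optimal vertex. Its value of $\lambda$ is at most $0$, so the
invariant is kept.

Let $E$ be the new support. Apart from nonnegativity the program has $n+k$
constraints, and $\lambda$ is a free variable. Hence $|E|+1\le n+k$, and
$\sum_{e\in E}(1-y_e)=|E|-n\le k-1$. It follows that
\[
\sum_{i\in R}\frac1{q_i}\sum_{e\in E}(1-y_e)v_{ei}
=\sum_{e\in E}(1-y_e)\sum_{i\in R}\frac{v_{ei}}{q_i}\le k-1 .
\]
Thus some $i\in R$ has $\sum_{e\in E}(1-y_e)v_{ei}\le(1-1/k)q_i\le\kappa q_i$.
For this machine, $\sum_{e\in E}v_{ei}\le\ell_i(z)+\kappa q_i$. The support never
grows, so its bound will hold whichever options are selected. Remove $i$ from
$R$.

When $R$ is empty, select for each job any option in the support of $y$.
\hfill\qed
\end{proof}

\subsection{Approximation Algorithm}

The following is our main theorem.

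\begin{theorem}
\label{thm:main}
Each of the following can be done in deterministic polynomial time.
\begin{enumerate}
\item Given $T$, either prove that $\OPT>T$, or find a schedule of makespan at
most $T+\kappa H(b)\le T+\kappa H(T)$, where $b$ is the largest processing time
not exceeding $T$. In particular, one can find a schedule of makespan at most
$\OPT+\kappa H(\OPT)$.
\item Find a schedule of makespan at most $\tau+(m-1)\max_j\tau_j$.
\item Given $T,L>0$, either prove that no schedule has makespan at most $T$ and
mean load at most $L$, or find a schedule of makespan at most $T+L/\hat h(T)$.
\end{enumerate}
\end{theorem}

All three parts come from one algorithm, whose input is as follows. Each job $j$
has a set $A_j$ of \emph{allowed} machines, and $b$ is a finite upper bound on the
processing times of the allowed pairs. We are given a fractional assignment $x$
on the allowed pairs, and an \emph{allowance} $a_i>0$ for each machine. All these
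numbers are rational. The allowances are \emph{admissible} if
\begin{equation}
\label{eq:adm}
\sum_{i\in A_j}\frac{a_i}{p_{ij}}
+\sum_{i\notin A_j}\min\Big\{\frac{a_i}{b},\,\kappa\Big\}\ \ge\ m-1
\qquad\text{for every job } j .
\end{equation}
For admissible allowances, we will find a schedule in which each machine $i$ has
load at most $c_i=\ell_i(x)+a_i$.

Consider the following convex program, in which $z$ ranges over the fractional
assignments on the allowed pairs.
\[
(CP)\qquad
\begin{array}{lll}
\text{maximize}\quad & \displaystyle\sum_{i\in\cM}\ln s_i & \\[4mm]
\text{subject to}\quad & \ell_i(z)+s_i\le c_i\qquad & \text{for } i\in\cM,\\[1mm]
 & 0<s_i\le\kappa b & \text{for } i\in\cM .
\end{array}
\]
The variable $s_i$ is the room that machine $i$ reserves for the rounding error.
The pair $(x,s^0)$ with $s^0_i=\min\{a_i,\kappa b\}$ is feasible. An optimal
solution exists, because we may equivalently maximize $\prod_i s_i$ over the
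compact set obtained by allowing $s_i=0$. Fix an optimal solution $(z,s)$. We
first record its optimality conditions.

\begin{lemma}
\label{lem:prices}
There are prices $w_i$ with the following properties.
\begin{enumerate}
\item $0\le w_i\le1/s_i$, and $w_i=1/s_i$ if $s_i<\kappa b$.
\item If $z_{ij}>0$, then $w_ip_{ij}\le w_kp_{kj}$ for all $k\in A_j$.
\item $\sum_i w_i(a_i-s_i)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constraints are linear, and the objective is concave and differentiable at
the optimum. Hence the Karush--Kuhn--Tucker conditions hold. Let $w_i\ge0$ be the
multiplier of $\ell_i(z)+s_i\le c_i$, and let $u_i\ge0$ be that of
$s_i\le\kappa b$. Then $w_i+u_i=1/s_i$, and $u_i=0$ if $s_i<\kappa b$. This is
Property~1.

The conditions also say that $z$ minimizes $\sum_i w_i\ell_i(\cdot)$ over all
fractional assignments on the allowed pairs. This gives Property~2. Together with
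complementary slackness, it also gives
\[
\sum_i w_is_i=\sum_i w_i\big(c_i-\ell_i(z)\big)
\ge\sum_i w_i\big(c_i-\ell_i(x)\big)=\sum_i w_ia_i ,
\]
which is Property~3. \hfill\qed
\end{proof}

The next lemma is the core of the proof. If a job sits on a machine with too
little room for it, then all of its other machines must have high prices.
Property~3 does not permit this.

\begin{lemma}
\label{lem:fit}
If the allowances are admissible, then $\kappa p_{ij}\le s_i$ whenever
$z_{ij}>0$.
\end{lemma}

\begin{proof}
Assume that $z_{ij}>0$ and $s_i<\kappa p_{ij}$. Then $s_i<\kappa b$, so
$w_i=1/s_i$ and $w_ip_{ij}>1/\kappa$. We bound from below each term of the sum in
Property~3.

Let $k\in A_j$. By Property~2, $w_k>1/(\kappa p_{kj})$, and by Property~1,
$w_ks_k\le1$. Since $a_k>0$,
\begin{equation}
\label{eq:in}
w_k(a_k-s_k)>\frac{a_k}{\kappa p_{kj}}-1 .
\end{equation}

Now let $k\notin A_j$. If $s_k<\kappa b$, then
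$w_k(a_k-s_k)=a_k/s_k-1\ge a_k/(\kappa b)-1$. If $s_k=\kappa b$, then
$w_k(a_k-s_k)$ equals $a_k/(\kappa b)-1$ multiplied by $w_ks_k\in[0,1]$. In both
cases,
\begin{equation}
\label{eq:out}
w_k(a_k-s_k)\ge\min\Big\{\frac{a_k}{\kappa b},\,1\Big\}-1 .
\end{equation}

The set $A_j$ is not empty. Summing (\ref{eq:in}) and (\ref{eq:out}), and using
(\ref{eq:adm}), we get
\[
\sum_k w_k(a_k-s_k)>\frac{m-1}{\kappa}-m=0 ,
\]
which contradicts Property~3. \hfill\qed
\end{proof}

Lemmas~\ref{lem:round} and~\ref{lem:fit}, with $q_i=s_i/\kappa$, show that the
desired schedule exists. To compute it, we only need an approximation of $s$.

\begin{algorithm}[H]
\caption{$A_{HM}$}
\begin{enumerate}
\item Let $G$ be a common denominator of $c_1,\dots,c_m$, and let
$\delta=1/(3G)$.
\item Solve $(CP)$ approximately, to obtain a positive vector $\tilde s$ with
$|\tilde s_i-s_i|\le\delta$ for all $i$. Let $q_i=(\tilde s_i+\delta)/\kappa$.
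\label{step:cp}
\item Find a fractional assignment $z'$ that uses only allowed pairs with
$p_{ij}\le q_i$, and has $\ell_i(z')\le c_i-\tilde s_i+\delta$ for all $i$.
\label{step:lp}
\item Round $z'$ by Lemma~\ref{lem:round}, and return the resulting schedule.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:alg}
If the allowances are admissible, then $A_{HM}$ returns in polynomial time a
schedule in which each machine $i$ has load at most $\ell_i(x)+a_i$.
\end{lemma}

\begin{proof}
We first implement Step~\ref{step:cp}. Let
$\sigma=\frac12(\kappa b)^{1-m}\prod_i s^0_i$, a number of polynomial encoding
length. The coordinates of $s$ and $s^0$ are at most $\kappa b$, and
$\prod_i s_i\ge\prod_i s^0_i$. So all these coordinates are at least $2\sigma$.
Let $S$ be the set of vectors in $[\sigma,\kappa b]^m$ that extend to a feasible
solution of $(CP)$. It is a polytope that contains $s$ and the cube
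$[\sigma,2\sigma]^m$, and membership in it is decided by linear programming. On
$S$, the partial derivatives of $f(t)=\sum_i\ln t_i$ are at most $1/\sigma$. The
ellipsoid method \cite{GLS88} therefore finds, in polynomial time, a point
$\tilde s\in S$ with $f(s)-f(\tilde s)\le\delta^2/(2b^2)$. The Hessian of $f$ on
$S$ is diagonal with entries at most $-1/b^2$, and $s$ maximizes $f$ on $S$.
Hence $f(s)-f(\tilde s)\ge\|\tilde s-s\|_2^2/(2b^2)$, which gives
$\|\tilde s-s\|_2\le\delta$.

Step~\ref{step:lp} is a linear program, and $z$ is a solution of it. Indeed,
$\ell_i(z)\le c_i-s_i\le c_i-\tilde s_i+\delta$, and by Lemma~\ref{lem:fit},
$p_{ij}\le s_i/\kappa\le q_i$ on the support of $z$.

By Lemma~\ref{lem:round}, the final load of machine $i$ is at most
\[
(c_i-\tilde s_i+\delta)+\kappa q_i=c_i+2\delta<c_i+1/G .
\]
The load is an integer and $c_i$ is a multiple of $1/G$, so the load is at most
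$c_i$. \hfill\qed
\end{proof}

\noindent
{\bf Proof of Theorem~\ref{thm:main}.}
In each part we choose admissible allowances and apply Lemma~\ref{lem:alg}.

1. If $LP(T)$ is infeasible, then $\OPT>T$. Otherwise, let $x$ be a solution,
allow the legal pairs, and set $a_i=\kappa H(b)$. Since $H(b)\le b$, we have
$a_i/b\le\kappa$. The left side of (\ref{eq:adm}) is therefore
\[
\kappa H(b)\sum_{i}\frac1{\min\{p_{ij},b\}}\ \ge\ \kappa m=m-1 .
\]
For the last claim, find by binary search the least integer $T$ for which $LP(T)$
is feasible. Then $T\le\OPT$ and $H(T)\le H(\OPT)$.

2. Let $x$ attain $\tau$, allow all pairs with finite time, and let $b$ be the
largest finite time. Set $a_i=(m-1)\max_j\tau_j$. The first sum in (\ref{eq:adm})
is already at least $m-1$.

3. If $LP(T,L)$ is infeasible, then no such schedule exists. Otherwise, let $x$
be a solution, allow the legal pairs, and take $b=T$. Write $\hat h=\hat h(T)$,
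and set $a_i=T-\ell_i(x)+L/\hat h$. Since $T-\ell_i(x)\ge0$, a legal machine
contributes to (\ref{eq:adm}) at least
$1-\ell_i(x)/T+L/(\hat h\,p_{ij})$. Any other machine contributes at least
$\kappa-\ell_i(x)/T$. The total is at least
\[
\kappa m-\frac{Lm}{T}+\frac{L}{\hat h}\sum_{i:\,p_{ij}\le T}\frac1{p_{ij}}
\ \ge\ \kappa m=m-1 . \eqno\qed
\]

\begin{corollary}
\label{cor:dense}
Let $0<\rho<1$ and $0<\beta\le1$. On instances in which every job takes time at
most $\rho\cdot\OPT$ on at least $\beta m$ machines, there is a polynomial-time
algorithm with approximation ratio
\[
1+\frac{\rho}{\beta+(1-\beta)\rho}\ <\ 2 .
\]
\end{corollary}

\begin{proof}
For every job, $\sum_i1/\min\{p_{ij},\OPT\}\ge(\beta/\rho+1-\beta)\,m/\OPT$. Now
apply the first part of Theorem~\ref{thm:main}. \hfill\qed
\end{proof}

\section{A Bound for Jobs That Use Several Resources}
\label{sec:resources}

We now return to the setting of Lemma~\ref{lem:round}. There are $m$ resources,
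and each job has an explicit list of options, each a nonnegative integer load
vector. As before, $\tau$ is the least maximum load of a fractional solution, and
$\tau_j$ is the same value for the instance that contains only job $j$.

\begin{theorem}
\label{thm:resources}
In polynomial time, one can select an option for each job so that every resource
has load at most $\tau+(m-1)\max_j\tau_j$.
\end{theorem}

\begin{proof}
Let $a=(m-1)\max_j\tau_j$. If $a=0$, every job has an option with zero load, so
assume that $a>0$. Let $x$ attain $\tau$, set $c_i=\ell_i(x)+a$, and choose $b$
with $\kappa b>\max_i c_i$. Let $(z,s)$ be optimal for $(CP)$, where $z$ now
ranges over the fractional solutions.

The constraints $s_i\le\kappa b$ are not tight, so the proof of
Lemma~\ref{lem:prices} gives prices $w_i=1/s_i$ with $a\sum_i w_i\le m$. It also
shows that if $z_e>0$ for an option $e$ of job $j$, then $e$ minimizes
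$\sum_i w_iv_{ei}$ among the options of $j$. Some distribution on these options
puts load at most $\tau_j$ on every resource. Therefore
\[
\sum_i\frac{v_{ei}}{s_i}\ \le\ \tau_j\sum_i w_i\ \le\ \frac{\tau_j\,m}{a}
\ \le\ \frac1\kappa .
\]
Run $A_{HM}$, using in Step~\ref{step:lp} the options with
$\sum_i v_{ei}/q_i\le1$. Since $q_i\ge s_i/\kappa$, the solution $z$ is feasible
for that step. The rest of the proof of Lemma~\ref{lem:alg} is unchanged.
\hfill\qed
\end{proof}

For example, consider $d$-dimensional vector scheduling on $m$ unrelated
machines. There are $md$ resources, and
$\tau_j\le(\sum_i1/\|p_{ij}\|_\infty)^{-1}$. The additive error is thus at most
$d$ times the largest harmonic mean of the sizes $\|p_{ij}\|_\infty$ of a job.

\section{Matching Lower Bounds}
\label{sec:tight}

\subsection{The Integrality Gap}

The bound (\ref{eq:graham}) is attained for every vector of finite processing
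times.

\begin{theorem}
\label{thm:gap}
For all positive integers $t_1,\dots,t_m$, there is an instance with $p_{ij}=t_i$
for all $i$ and $j$, in which $\tau\ge\max_i t_i$ and
$\OPT=\tau+(m-1)\max_j\tau_j$.
\end{theorem}

\begin{proof}
Let $C$ be a common multiple of the $t_i$, and take $n=\sum_i C/t_i-(m-1)$ jobs.
They can be scheduled with makespan $C$. A smaller makespan leaves room for at
most $\sum_i(C/t_i-1)=n-1$ jobs, so $\OPT=C$. Every job has
$\tau_j=(\sum_i1/t_i)^{-1}$, and $\tau=n\tau_j=C-(m-1)\tau_j$. For large $C$, this
is at least $\max_i t_i$. \hfill\qed
\end{proof}

\subsection{Hardness of Approximation}

We next show that no polynomial-time algorithm improves the coefficient of $H$
below $1$. The second part of the theorem treats the unweighted feasibility
factor.

\begin{theorem}
\label{thm:threshold}
Fix rationals $0<\eps<\rho\le1$ and $0<h_0<1$. Each of the following yields a
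polynomial-time $(1+\rho-\eps)$-approximation for all instances.
\begin{enumerate}
\item A polynomial-time $(1+\rho-\eps)$-approximation for the instances with
$H(\infty)\le\rho\cdot\OPT$.
\item A polynomial-time algorithm that, given $T$ and $L$ with $h(T)\ge h_0$ and
$L/h(T)\le\rho T$, finds a schedule of makespan at most $(1+\rho-\eps)T$ whenever
some schedule has makespan at most $T$ and mean load at most $L$.
\end{enumerate}
Consequently, neither exists for $\rho\le1/2$ unless $P=NP$, and neither exists
for any $\rho\le1$ under Almost-ETH.
\end{theorem}

\begin{proof}
Let $I$ be an instance with $m$ machines and integer times, and let $T$ be an
integer with $T\ge\OPT(I)$. It suffices to find a schedule for $I$ of makespan at
most $(1+\rho-\eps)T$, since binary search on $T$ then gives the approximation.
Let $\gamma=\rho-\eps/2$, and add $M=\lceil 2m/\eps+m/(1-h_0)\rceil$ new machines.
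We also add filler jobs, which have infinite time on the original machines. In
each part, we check that the assumed algorithm applies, and that a schedule of
makespan below $(1+\gamma)T$ puts no original job on a new machine. The schedule
it returns then restricts to the required schedule for $I$.

1. Let $K=\lceil1/\gamma\rceil$. Each new machine has $K$ fillers of its own.
They take time $T/K$ on that machine and $\gamma T$ on the other new machines.
The original jobs take time $\gamma T$ on every new machine. The optimum of the
new instance is exactly $T$, because the fillers alone put total load at least
$MT$ on the new machines. Every job takes at most $\gamma T$ on each new machine,
so $H(\infty)\le(1+m/M)\gamma T\le\rho T$.

Consider a schedule of makespan below $(1+\gamma)T$. Suppose that a new machine
has lost $g$ of its own fillers and holds $f$ other jobs. Its load is
$(1-g/K+f\gamma)T$, so $(f-1)\gamma<g/K\le g\gamma$, and hence $f\le g$. Every
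lost filler lies on another new machine. Summing $f\le g$ over the new machines
shows that they hold no original job.

2. Each new machine has one filler, which takes time $\gamma T$ on that machine
and $T$ on the other new machines. The original jobs take time $T$ on every new
machine. There is a schedule of makespan at most $T$ and mean load at most
$L=(M\gamma+m)T/(M+m)$. Moreover, $h(T)\ge M/(M+m)\ge h_0$ and
$L/h(T)\le(\gamma+m/M)T\le\rho T$. Any two jobs on a new machine have total time
at least $(1+\gamma)T$. Below this makespan, the $M$ fillers therefore occupy all
the new machines, and each is alone.

The last statement follows from the lower bounds of $3/2$ \cite{LST90} and $2$
\cite[Theorem~1]{APV26}. \hfill\qed
\end{proof}

Since $H(\OPT)\le H(\infty)$, Theorems~\ref{thm:main} and~\ref{thm:threshold} give
the threshold $1+\rho$ stated in Section~\ref{sec:results}. With $\rho=1$, the
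second part shows that under Almost-ETH no fixed feasibility factor below $1$
suffices to beat the ratio $2$. In contrast, by Corollary~\ref{cor:dense}, every
fixed positive factor suffices if it is measured at $\rho\cdot\OPT$ for a fixed
$\rho<1$.

Finally, we show that the harmonic mean gives the right order of the additive
error for every mixture of fast and slow machines. Let $t=(t_1,\dots,t_k)$ be a
vector of positive rationals, with harmonic mean $H_t$. An instance has
\emph{profile} $t$ if its machines form $k$ groups of equal size, and every job
takes time at most $t_g$ on each machine of group $g$. On such instances,
Theorem~\ref{thm:main} gives makespan at most $\OPT+H_t$.

\begin{theorem}
\label{thm:profile}
There is an absolute constant $c>0$ such that, for every $t$, it is NP-hard to
find a schedule of makespan less than $\OPT+cH_t$ on instances with profile $t$.
\end{theorem}

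\begin{proof}
We use Petrank's theorem on three-dimensional matching \cite{P94}. There are
constants $B\ge3$ and $0<\eta<1$ for which the following is NP-hard. The input is
a family of triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=N$ and each element
lies in at least one and at most $B$ triples. The task is to distinguish families
with $N$ disjoint triples from families with at most $(1-\eta)N$ disjoint
triples. Let $c=\eta/(13B)$ and $u=cH_t$.

We build a \emph{block} as in \cite{LST90}. It has one machine for each of the
$m_0\le BN$ triples. Each element of $Y\cup Z$ is a job that takes time $u$ on the
triples containing it. An element of $X$ that lies in $d$ triples has $d-1$ dummy
jobs, which take time $2u$ on those triples. All other times are $3u$. If there
are $N$ disjoint triples, the block has a schedule of makespan $2u$.

Conversely, suppose that all but $f$ jobs of the block are placed on its
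machines, with loads below $3u$. Then at most $N+f$ machines hold no dummy job,
and they include at least one triple through each element of $X$. Choose one such
triple for each element of $X$. The machines not chosen hold at most $2f$ jobs
from $Y\cup Z$, so the chosen ones hold at least $2N-3f$. Hence at least $N-3f$
chosen machines hold two jobs each, and their triples are disjoint. In the
negative case, this forces $f\ge\eta N/3$. More precisely, if $f_1$ of the
missing jobs are dummies and $f_2$ are not, the same count gives
$N-2f_1-f_2\ge N-2f$ disjoint triples. Thus $f\ge\eta N/2\ge\eta m_0/(2B)$.

The instance has $k$ groups of $m_0$ machines, so $m=km_0$. Since
$\sum_g1/t_g=k/H_t$, at least half of the groups have $t_g\ge H_t/2\ge3u$. Put a
separate copy of the block on each such group. A job takes time $3u$ on the
machines of the other copies, and time $t_g$ on the machines of each remaining
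group $g$. The instance has profile $t$, and $\OPT\le2u$ in the positive case.

In the negative case, suppose that some schedule has makespan below $3u$. Then at
least $\frac k2\cdot\frac{\eta m_0}{2B}=\frac{\eta m}{4B}$ jobs lie in the
remaining groups. But these groups hold at most
\[
\sum_g m_0\,\frac{3u}{t_g}\ \le\ \frac{3um}{H_t}=3cm\ <\ \frac{\eta m}{4B}
\]
jobs, a contradiction. So $\OPT\ge3u$, and an additive error below $u$ separates
the two cases. \hfill\qed
\end{proof}

\begin{corollary}
\label{cor:power}
Let $r>1$ and $C>0$ be constants. Unless $P=NP$, no polynomial-time algorithm
always finds a schedule of makespan at most
\[
\OPT+C\cdot\max_{j\in\cJ}\Big(\frac1m\sum_{i\in\cM}p_{ij}^{-r}\Big)^{-1/r}.
\]
\end{corollary}

\begin{proof}
Take the profile $t=(1,k,\dots,k)$ of length $k$. Then $H_t>k/2$, whereas the
additive term above is at most $Ck^{1/r}$ on instances with this profile. For
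large $k$ this is less than $cH_t$, and Theorem~\ref{thm:profile} applies.
\hfill\qed
\end{proof}

For $r=1$, the guarantee in Corollary~\ref{cor:power} holds with $C=1$, by
Theorem~\ref{thm:main}.

\end{document}
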